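# What Can Be Forgotten for Free: A Coding Theorem for Probabilistic Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Divergence Information Bottleneck of Charvin et al. (2024) does not in general return the orbits of a channel's equivariance group. We show that these orbits answer a coding problem in which no group is mentioned. Two encoders observe independent memoryless sources $X$ and $Y$ and share a key. A decoder without the key must estimate a bounded function $f(X,Y)$, such as a transition probability. The messages should retain as little information as possible about the data, while spending a vanishing rate on the key.

For standard Borel alphabets and every distortion level, we prove a single-letter formula for the least information rate over all block codes. At zero distortion it equals the entropy of the orbit of $(X,Y)$ under the symmetry group of $f$. Hence a finite function with distinct rows and columns can be computed privately on uniform inputs, with asymptotically no communication overhead, if and only if its level sets are orbits. For such functions, and encoders that are invertible given the key, the zero-distortion result extends to correlated data with full support.

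Under squared error the curve also describes soft symmetries. On finite uniform alphabets, outside explicit transition windows, it stays close to the orbit entropies of nested groups generated by approximate equivariances. For smooth non-degenerate kernels on compact connected manifolds, its high-resolution slope is half the dimension of the orbit space.

## 1. Introduction

If a group is known in advance, its value for compression is well understood: the rate needed to solve all invariant tasks is the entropy of the orbit (Dubois et al., 2021). The converse direction is harder. Can a demand for parsimony, stated without reference to any group, force a system to compress along orbits?

Charvin et al. (2024) approach this question by generalising the Information Bottleneck (Tishby et al., 2000) into a Divergence Information Bottleneck (DIB). Their solutions are projections on orbits for the invariances of channels and of distributions. For equivariances, however, the DIB merges all pairs $(x,y)$ with the same value of $p(y|x)$, whether or not a symmetry relates them. They leave open the design of a bottleneck that captures these orbits, the meaning of the resulting soft symmetries, and the continuous and non fully supported cases.

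Our starting point is that an equivariance acts on $X$ and on $Y$ separately, in a coordinated way. We therefore encode $X$ and $Y$ separately, and let the encoders coordinate through a hidden key (Section 2). A key helps to forget information, but in general it also lengthens the messages. We ask how much can be forgotten when this lengthening is negligible.

The main result is a coding theorem that answers this question for independent sources, at every distortion level (Section 3.1). At zero distortion, what can be forgotten is exactly the position within the orbit (Section 3.2). The converse covers all block codes, including stochastic ones that mix letters, make errors and use $o(n)$ spare symbols. We apply it to private computation (Section 3.3), and prove a zero-distortion version for correlated data (Section 3.4). We then show how the curve records nested approximate symmetries and the dimension of continuous ones (Section 4). Limitations are discussed in Section 5, and all proofs are in the appendices.

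Our encoders are those of the *private simultaneous messages* model of Feige et al. (1994). In that model every finite function can be computed privately, but most Boolean functions then need longer messages (Feige et al., 1994; Applebaum et al., 2020). Data et al. (2016) give general lower bounds on message lengths, including asymptotic ones. Zhao and Sun (2020, Proposition 1) give an algebraic condition under which privacy costs nothing. To our knowledge, neither a necessary and sufficient condition in the asymptotic setting nor the least leakage when it fails was known.

Our converse builds on two earlier ideas: comparing different keys that explain the same messages, as in the lower bound of Feige et al. (1994), and the wringing technique (Dueck, 1981; Ahlswede, 1982, 1985). The new step turns many such keys into a single-letter code with exactly zero excess.

**Assumptions and notations.** Alphabets are standard Borel and logarithms are natural. Except in Section 3.4, $A=(X,Y)$ has a product law $\alpha\otimes\beta$ on $\mathcal A=\mathcal X\times\mathcal Y$. The block $A^n$ consists of $n$ independent copies of $A$.

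We fix a compact set $\mathcal Z\subset\mathbb R$, a measurable function $f:\mathcal A\to\mathcal Z$, and a continuous distortion $d:\mathcal Z^2\to[0,1]$ that vanishes exactly on the diagonal. The *rows* and *columns* of $f$ are the functions $f(x,\cdot)$ and $f(\cdot,y)$. The entropy of a non-discrete variable is $+\infty$.

For finite alphabets, $\alpha$ and $\beta$ have full support and $N:=|\mathcal A|\ge2$. We write $\varepsilon_N(t):=t\log N+h(t)$, with $h$ the binary entropy. The group of pairs of permutations $(\sigma,\tau)$ with $f(\sigma x,\tau y)=f(x,y)$ for all $x,y$ is denoted by $G_f$. For $f(x,y)=p(y|x)$ this is the channel's equivariance group, whose projection on orbits is written $\pi_{\rm ce}$.

## 2. Local Encoders and Group Actions

**Definition 1.** A *code* of length $n$ consists of:

- a *key* $W$ independent of $A^n$, with a *public part* $Q$ that is a function of $W$;
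- messages $U$ and $V$, drawn independently from channels with inputs $(X^n,W)$ and $(Y^n,W)$;
- estimates $Z_1,\dots,Z_n\in\mathcal Z$ that are functions of the *representation* $T:=(Q,U,V)$.

Its *information rate*, *excess* and *distortion* are, respectively,
$$L:=\frac1nI(A^n;T),\qquad \rho:=\frac1nI(W;T|Q),\qquad \frac1n\sum_{i=1}^n\mathbb E\,d(f(A_i),Z_i).$$

For finite messages, $n\rho=H(U,V|Q)-H(U,V|W)$. The excess is thus the additional description length that the messages have for someone who lacks the key.

Three cases illustrate the definition. Take finite uniform alphabets, $n=1$ and zero distortion.

If there is no key, then $U$ must determine the row of $X$, and $V$ the column of $Y$. Only repeated rows and columns can be merged.

If the excess is unrestricted, Feige et al. (1994) construct a code in which $T$ determines $f(A)$ and depends on $A$ only through $f(A)$. For $f=p(y|x)$, this is the clustering by level sets that the DIB finds.

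Between these lies the *twirl*: draw $W=(\sigma,\tau)$ uniformly from $G_f$ and send $U=\sigma X$, $V=\tau Y$. Then $T$ is independent of $W$, so the excess is zero, and $T$ reveals exactly the orbit of $A$. We will show that, for negligible excess and distortion, no block code forgets more.

## 3. Local Information Bottleneck and Group Symmetries

### 3.1. General framework

For $\delta\ge0$, define the *Local Information Bottleneck* curve
$$R(\delta):=\inf\{I(A;T):\ \text{codes of length }1\text{ with }\rho=0\text{ and distortion}\le\delta\}.\tag{1}$$

This curve has a concrete description. A *$k$-array* is a random triple $(\Gamma,\xi,\zeta)$, with $\xi\in\mathcal X^k$ and $\zeta\in\mathcal Y^k$, such that given $\Gamma$:

- $\xi$ and $\zeta$ are independent;
- each $\xi^j$ has law $\alpha$, and each $\zeta^j$ has law $\beta$.

Let $\hat P$ be the empirical distribution of the $k$ pairs $(\xi^j,\zeta^j)$. For finite alphabets, put $b(P):=\min_z\sum_aP(a)d(f(a),z)$ and
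$$R_k(\delta):=\inf\{H(A)-\mathbb EH(\hat P):\ k\text{-arrays with }\mathbb E\,b(\hat P)\le\delta\}.\tag{2}$$
The conditional laws of $\xi$ and $\zeta$ range over two polytopes, and both expectations are bilinear in them. Hence (2) is a finite linear programme over mixtures of pairs of vertices.

For finite alphabets, we also consider a formulation that does not mention the excess. A *non-expanding cipher* is a sequence of codes with $n\to\infty$ and no public part, such that:

- the messages take at most $e^{nH(X)+o(n)}$ and $e^{nH(Y)+o(n)}$ values;
- $X^n$ can be recovered from $(U,W)$, and $Y^n$ from $(V,W)$, with vanishing error probability.

**Theorem 2.** *For every $\delta\ge0$, the following holds.*

(i) *Every sequence of codes, of any lengths, with $\rho\to0$ and limiting distortion at most $\delta$ satisfies $\liminf L\ge R(\delta)$.*

(ii) *Let the alphabets be finite and $k\ge1$. Every code with distortion at most $\delta$ and $t:=4(k\log N)^{1/2}\rho^{1/4}\le1/2$ satisfies*
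$$L\ge R_k(\delta+t)-N/k-\varepsilon_N(t).$$
*Moreover, $R_k(\delta)-N/k\le R(\delta)\le R_k(\delta)$.*

(iii) *For finite alphabets, $R(\delta)$ is the least limiting information rate of a non-expanding cipher with limiting distortion at most $\delta$.*

*Proof.* See Appendices A and B. ∎

By definition, codes of length one approach the bound in point (i). So neither block coding nor a sublinear excess improves on (1). This is not a routine single-letterisation. An excess of $o(n)$ cannot be divided among the letters, because the key has no product structure.

Point (ii) makes the converse uniform in the block length, and approximates $R$ by finite problems with an explicit error. Point (iii) gives $R$ an operational meaning: it is what must leak when two streams are encrypted without expansion and anyone must still be able to estimate $f$.

### 3.2. Application to equivariances

On general alphabets, null sets and repeated rows make it convenient to define the symmetry group spectrally, following the treatment of graphon automorphisms by Lovász and Szegedy (2015). Write the singular value decomposition of $f$ in $L^2(\alpha\otimes\beta)$ as
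$$f(x,y)=\sum_{\ell}s_\ell\,\langle\phi_\ell(x),\psi_\ell(y)\rangle.\tag{3}$$
Here $s_1>s_2>\dots>0$, and $\phi_\ell,\psi_\ell$ are vectors listing the $m_\ell$ orthonormal singular functions for $s_\ell$. The maps $\Phi:=(s_\ell\phi_\ell)_\ell$ and $\Psi:=(s_\ell\psi_\ell)_\ell$ give the coordinates of the rows and columns of $f$. They are bounded maps into the Hilbert space $\bigoplus_\ell\mathbb R^{m_\ell}$.

The compact group $K:=\prod_\ell O(m_\ell)$ acts on this space. Let $G$ be the closed subgroup that preserves the laws of both $\Phi(X)$ and $\Psi(Y)$. It acts diagonally on $\Theta(a):=(\Phi(x),\Psi(y))$. Let $\pi(a)$ be the orbit of $\Theta(a)$, with the metric
$$\operatorname{dist}(\pi(a),\pi(a')):=\min_{g\in G}\|\Theta(a')-g\Theta(a)\|.$$

**Theorem 3.** *The following holds.*

(i) *$R(0)=H(\pi(A))$. It is attained by $T=W\Theta(A)$, with $W$ Haar distributed on $G$.*

(ii) *Along every sequence of codes whose excess and distortion tend to zero, $\liminf L\ge H(\pi(A))$. Moreover, there are estimators $\hat\pi_i(T)$ with*
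$$\frac1n\sum_{i=1}^n\mathbb E\operatorname{dist}(\pi(A_i),\hat\pi_i(T))^2\to0.$$

(iii) *For finite alphabets with $\alpha,\beta$ uniform, $\pi$ is the projection on orbits of $G_f$.*

*Proof.* See Appendix C.1. ∎

Point (ii) says that such codes reveal the orbit itself. This remains informative for continuous data, where both information rates may be infinite. No positivity of $f$ is assumed, so channels with zero entries are included.

For finite alphabets, let $C_{\rm loc}$ be the set of channels $\kappa:\mathcal A\to\mathbb N$ realised by codes of length one with zero excess on uniform inputs. This set depends only on the alphabets. Let $\mathcal E_{\rm ce}$ be the family of laws under which $Y$ is uniform and independent of $X$. Recall that a channel is *congruent* if its input is a function of its output.

**Corollary 4.** *Let $p(X,Y)$ have full support on finite alphabets. Consider the DIB problem of minimising $I(A;T)$, with $A\sim p$, over $\kappa\in C_{\rm loc}$ subject to $D(\kappa\cdot p\|\kappa\cdot\mathcal E_{\rm ce})\ge D(p\|\mathcal E_{\rm ce})$. Solutions exist, and they are exactly the members of $C_{\rm loc}$ of the form $\gamma\circ\pi_{\rm ce}$ with $\gamma$ congruent.*

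This is an instance of the DIB with the property sought by Charvin et al. (2024); see Appendix C.2.

The link extends to positive distortion. Take $\tilde p:=\alpha\otimes\beta$ with $\alpha=p(X)$ and $\beta$ uniform, $f=p(y|x)$, $\mathcal Z=[\min f,1]$, and $d(z,z')$ proportional to $z\log(z/z')-z+z'$. The best estimate is then the conditional mean, and the distortion is proportional to the lost divergence $D(p\|\tilde p)-D(\kappa\cdot p\|\kappa\cdot\tilde p)$. In (1), however, the information rate is measured under $\tilde p$.

### 3.3. Application to private computation

Let the alphabets be finite with $\alpha,\beta$ uniform, and let $f$ have distinct rows and distinct columns. Computing $f$ then requires messages as long as the data, even without privacy (see Han and Kobayashi, 1987, and Appendix C.3). Call a sequence of codes *shortest* if its distortion tends to zero and its messages take at most $|\mathcal X|^{n(1+o(1))}$ and $|\mathcal Y|^{n(1+o(1))}$ values.

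**Corollary 5.** *Under these assumptions, the following holds.*

(i) *The least limiting information rate of a shortest sequence is $H(\pi(A))$.*

(ii) *A shortest sequence with $I(A^n;T\,|\,f(A_1),\dots,f(A_n))=o(n)$ exists if and only if $G_f$ is transitive on each level set of $f$. In that case the twirl is perfectly correct and perfectly private with $n=1$.*

Point (i) obtains orbits from parsimony alone: first minimise the length of the description, then the information it carries.

As an example, let $f$ be a Latin square of order $m$. An element of $G_f$ that fixes one row fixes all columns, and conversely, so $G_f$ acts freely on rows and on columns. Transitivity on level sets therefore means $|G_f|=m$. In that case we can label the rows $gx_0$ and the columns $g'y_0$, and $f$ becomes an injective function of $g^{-1}g'$. Thus privacy is asymptotically free exactly for group tables, up to relabelling rows, columns and symbols.

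### 3.4. Application to correlated data

Now let the letters $A_i$ be independent with a common law $p$ that need not be a product. Definition 1 is unchanged.

**Theorem 6.** *Let $p$ have full support on finite alphabets, and let $f$ have distinct rows and distinct columns. Let $\pi_p$ be the projection on orbits of the subgroup of $G_f$ that preserves $p$. Consider sequences of codes with vanishing distortion in which $X^n$ is a function of $(U,W)$, $Y^n$ is a function of $(V,W)$, and*
$$\frac1nH(U,V|Q)\to H(X,Y).$$
*Their least limiting information rate is $H(\pi_p(A))$.*

The proof is in Appendix C.4. The last condition says that the recoded data are as compressible as the original data. For $f=p(y|x)$, the subgroup consists of the equivariances that preserve $p(X)$. In particular, $\pi_p=\pi_{\rm ce}$ when $p(X)$ is uniform.

## 4. Soft Equivariances

In this section $\mathcal Z=[0,1]$ and $d(z,z')=(z-z')^2$. Proofs are in Appendix D.

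### 4.1. Nested approximate symmetries

Take finite alphabets with $\alpha,\beta$ uniform. For a pair of permutations $g=(\sigma,\tau)$, let $e(g):=\|f\circ g-f\|_2$. Let $\pi_r$ be the projection on orbits of the group generated by $\{g:e(g)\le r\}$. This partition coarsens as $r$ grows, and changes at fewer than $N$ values $r_1<r_2<\cdots$.

**Theorem 7.** *Let $0<\theta\le1/2$. Let $\delta>0$ lie outside the windows $[\theta r_j^2/2,\ N^3r_j^2]$, and put $r:=\sqrt\delta$. The following holds.*

(i) *$H(\pi_r(A))-\varepsilon_N(\theta)\le R(\delta)\le H(\pi_r(A))$.*

(ii) *Every code admissible in (1) with $I(A;T)\le H(\pi_r(A))$ satisfies*
$$H(\pi_r(A)|T)\le\varepsilon_N(\theta)\qquad\text{and}\qquad I(A;T|\pi_r(A))\le\varepsilon_N(\theta).$$

On a logarithmic distortion axis, the widths of the windows do not depend on $f$. Between them, near-optimal representations retain the orbit of a specific group and almost nothing else.

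For example, let $f=f_0+\epsilon_1f_1+\epsilon_2f_2$ with $\epsilon_2\ll\epsilon_1\ll1$. The group is $G_{f_0}\cap G_{f_1}$ for $\epsilon_2\ll r\ll\epsilon_1$, and $G_{f_0}$ for $\epsilon_1\ll r\ll1$. Charvin et al. (2024) report this kind of successive recovery in an experiment with the DIB. For the local bottleneck it is a theorem, with the errors stated above.

### 4.2. Continuous symmetries

**Theorem 8.** *Let $\mathcal X,\mathcal Y$ be compact connected smooth manifolds without boundary, and let $\alpha,\beta$ have smooth positive densities. Let $f$ be smooth, and assume that $x\mapsto f(x,\cdot)$ and $y\mapsto f(\cdot,y)$ are injective immersions into $L^2$. The following holds.*

(i) *$G$ is a compact Lie group. It is the group of pairs of measure-preserving diffeomorphisms that preserve $f$.*

(ii) *If $c$ is $\dim\mathcal X+\dim\mathcal Y$ minus the largest dimension of an orbit, then*
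$$\lim_{\delta\to0}\frac{R(\delta)}{\log(1/\delta)}=\frac c2.$$

For instance, take the channel on the sphere $S^2$ with density proportional to $f(x,y)=(1+\langle x,My\rangle)/2$, where $M$ is diagonal with entries in $(0,1)$, and let $\alpha,\beta$ be uniform. Its equivariances are the orthogonal maps that commute with $M$. So $c$ is $1$, $3$ or $4$ when $M$ has one, two or three distinct entries. An unconstrained encoder only needs to describe the scalar $f(A)$, and has slope at most $1/2$ in all three cases.

## 5. Limitations

The full curve is characterised only for independent sources. For correlated data we treat zero distortion, under the additional assumptions of Theorem 6. We consider two encoders throughout.

At a fixed positive excess, Theorem 2(ii) gives only a lower bound, and we do not expect its exponents to be sharp. The exact trade-off would contain the amortised communication cost of private computation.

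The programmes (2) grow quickly with $k$ and $N$, so they do not provide an efficient algorithm. Finally, the windows in Theorem 7 widen with the alphabets. We do not know whether a comparable statement holds independently of $N$.

## 6. Conclusion

For separately encoded independent sources, symmetry accounts for everything that can be forgotten without losing accuracy or lengthening the description. The gap between the level sets found by the DIB and the orbits of the equivariance group thus has a precise meaning: on finite alphabets, forgetting it locally requires an excess proportional to the block length. Allowing distortion gives a notion of soft symmetry that has its own coding theorem and, in the two settings of Section 4, is governed by actual groups.

## Appendix A. General notations, definitions and results

### A.1. Posterior samples

Fix a code, and let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of it. We call $B^1,\dots,B^k$ *posterior samples* if, given $(T,\iota)$, they are independent draws from the conditional law of $A_\iota$. Each $(B^j,T,\iota)$ has the law of $(A_\iota,T,\iota)$. Independence of the letters and data processing give
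$$L\ge\frac1n\sum_iI(A_i;T)=I(A_\iota;T,\iota)\ge I(B^1;B^2).\tag{4}$$

**Lemma 9.** *Let the alphabets be finite and $\rho\le1/4$. Posterior samples $B^1,\dots,B^k$ can be coupled with a $k$-array so that, for every $j$,*
$$\mathbb P\big(B^j\ne(\xi^j,\zeta^j)\big)\le4(k\log N)^{1/2}\rho^{1/4}.$$

*Proof.* **Step 1: many keys for the same messages.** Given $T$, draw $k$ independent copies $(W^j,\mathbf A^j)$ of $(W,A^n)$, and put $\Omega:=(W^1,\dots,W^k)$. All these keys have public part $Q$. By conditional independence,
$$I(T;W^j|Q,W^{<j})\le I(T,W^{<j};W^j|Q)=I(T;W^j|Q)=n\rho.$$
Summing gives $I(T;\Omega|Q)\le kn\rho$. As $Q$ is a function of $W^j$, which is a function of $\Omega$, we obtain $I(T;\Omega|W^j)\le kn\rho$ for each $j$.

The block $\mathbf A^j$ is independent of $W^j$, and is independent of $\Omega$ given $(T,W^j)$. Hence
$$I(\mathbf A^j;\Omega)=I(\mathbf A^j;\Omega|W^j)\le I(T;\Omega|W^j)\le kn\rho.\tag{5}$$

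Let $\mathbf x_i\in\mathcal X^k$ and $\mathbf y_i\in\mathcal Y^k$ collect the $i$th letters of the $k$ blocks, and put $\mathbf x=(\mathbf x_i)_i$, $\mathbf y=(\mathbf y_i)_i$. In the original code, $(X^n,U)$ and $(Y^n,V)$ are independent given $W$. So the posterior of $A^n$ given $(T,W)$ is $P_{X^n|U,W}\otimes P_{Y^n|V,W}$, and $\mathbf x-U-V-\mathbf y$ is a Markov chain given $\Omega$.

Mutual information is the least divergence from a product law, and $P_{UV|W^1}$ is a product. Therefore
$$I(\mathbf x;\mathbf y|\Omega)\le I(U;V|\Omega)\le\mathbb E\,D(P_{UV|\Omega}\|P_{UV|W^1})=I(T;\Omega|W^1)\le kn\rho.\tag{6}$$

**Step 2: wringing.** We condition on a few random letters, as in Raghavendra and Tan (2012). Let $m:=\max(1,\lceil n\sqrt\rho\rceil)$. Choose a uniform ordering of the positions and an independent uniform $s\in\{0,\dots,m-1\}$. Let $S$ be the set of the first $s$ positions and $\iota$ the next one, so that $\iota$ is uniform. Put
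$$\Gamma:=(\Omega,S,\iota,\mathbf x_S,\mathbf y_S),\qquad B^j:=\mathbf A^j_\iota.$$
These $B^j$ are posterior samples.

For any ordering of the positions, the chain rule gives
$$\sum_iI(\mathbf x_i;\mathbf y_i|\Omega,\mathbf x_{<i},\mathbf y_{<i})\le\sum_iI(\mathbf x_i;\mathbf y|\Omega,\mathbf x_{<i})=I(\mathbf x;\mathbf y|\Omega).$$
Averaging the first $m$ terms and using (6),
$$I(\mathbf x_\iota;\mathbf y_\iota|\Gamma)\le k\sqrt\rho.\tag{7}$$

For fixed $S$, the letters of $\mathbf A^j$ are independent. So (5) gives
$$\sum_{i\notin S}I(\mathbf A^j_i;\Omega,\mathbf x_S,\mathbf y_S)\le I(\mathbf A^j;\Omega)+H(\mathbf x_S,\mathbf y_S)\le kn\rho+sk\log N.$$
Since $s\le n\sqrt\rho\le n/2$, it follows that
$$\mathbb E\,D(P_{B^j|\Gamma}\|\alpha\otimes\beta)\le k\sqrt\rho\,(1+2\log N).\tag{8}$$

**Step 3: repair.** Given $\Gamma$, couple $(\mathbf x_\iota,\mathbf y_\iota)$ maximally with a pair of independent vectors that have the same two marginals. Then pass each of their $2k$ coordinates, independently, through the channel of a maximal coupling between its conditional law and $\alpha$ or $\beta$. The result is a $k$-array.

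By Pinsker's and Jensen's inequalities, (7) and (8), the $j$th pair changes with probability at most
$$\sqrt k\,\rho^{1/4}\Big(2^{-1/2}+\sqrt{2+4\log N}\Big)\le4(k\log N)^{1/2}\rho^{1/4}.\qquad∎$$

### A.2. Quantisation

Fix finite partitions of $\mathcal X$ and $\mathcal Y$, and let $\bar A=(\bar X,\bar Y)$ be the cell of $A$. A code for $A$ is also a code for $\bar A$, since $(\bar X^n,U)$ and $(\bar Y^n,V)$ are independent given $W$. Its excess is unchanged and its information rate does not increase. By martingale convergence, any bounded function of $A$ with values in a separable Hilbert space is approximated in $L^2$ by bounded functions of such cells.

Call $(A,A')$ a *split coupling* if both variables have law $\alpha\otimes\beta$ and $(X,X')$ is independent of $(Y,Y')$. Its *defect* is $e:=\|f(A)-f(A')\|_2$. A $2$-array is a mixture of split couplings.

**Lemma 10.** *Let $F:=(f,\Theta)$. For every $\epsilon>0$ there is $\rho_\epsilon>0$ with the following property. For every code with $\rho\le\rho_\epsilon$, posterior samples $B^1,B^2$ can be coupled with a mixture $(\tilde B^1,\tilde B^2)$ of split couplings so that $\|F(B^j)-F(\tilde B^j)\|_2\le\epsilon$ for $j=1,2$.*

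*Proof.* Choose partitions and a bounded function $\bar F$ of the cell with $\|F-\bar F\|_2\le\epsilon/3$. The cells of $B^1,B^2$ are posterior samples of the quantised code, so Lemma 9 couples them with a $2$-array of cells. Draw a point independently in each of the four cells of this array, from the conditioned law $\alpha$ or $\beta$. This gives $(\tilde B^1,\tilde B^2)$.

Both $B^j$ and $\tilde B^j$ have law $\alpha\otimes\beta$, and they share a cell except with probability $O(\rho^{1/4})$. For small $\rho$ we thus have $\|\bar F(B^j)-\bar F(\tilde B^j)\|_2\le\epsilon/3$, and the triangle inequality concludes. ∎

### A.3. Split couplings with small defect

Write $\Theta_\ell:=s_\ell(\phi_\ell,\psi_\ell)$.

**Lemma 11.** *The following holds.*

(i) *There are constants $C_\ell$ such that, for every split coupling, some $g_\ell\in O(m_\ell)$ satisfies $\|\Theta_\ell(A')-g_\ell\Theta_\ell(A)\|_2\le C_\ell e$.*

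(ii) *$\min_{g\in G}\|\Theta(A')-g\Theta(A)\|_2\to0$ as $e\to0$, uniformly over split couplings. It equals zero if $e=0$.*

*Proof.* (i) This is a perturbation argument in the manner of Davis and Kahan (1970). The kernels $f(X,Y)$ and $f(X',Y')$ define operators $J,J':L^2(Y,Y')\to L^2(X,X')$. By independence, their Hilbert–Schmidt distance is $e$. The self-adjoint operators
$$M=\begin{pmatrix}0&J\\J^*&0\end{pmatrix},\qquad M'=\begin{pmatrix}0&J'\\J'^*&0\end{pmatrix}$$
therefore satisfy $\|M-M'\|\le e$.

The $s_\ell$-eigenspace of $M$ has the orthonormal basis $w_u=2^{-1/2}(\phi_{\ell,u}(X),\psi_{\ell,u}(Y))$, for $u\le m_\ell$. The rest of the spectrum lies at distance at least $\gamma_\ell>0$ from $s_\ell$, where $\gamma_\ell$ does not depend on the coupling.

The corresponding vectors $w'_u$ for $M'$ satisfy $\|(M-s_\ell)w'_u\|\le e$. Hence $w'=Ew+v$ for a matrix $E$, with each $v_u$ orthogonal to the eigenspace and $\|v_u\|\le e/\gamma_\ell$. Comparing Gram matrices shows that the singular values $\lambda_u$ of $E$ lie in $[0,1]$, and that $\sum_u(1-\lambda_u^2)=\sum_u\|v_u\|^2$.

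Let $g_\ell$ be an orthogonal polar factor of $E$. Then
$$\sum_u\|w'_u-(g_\ell w)_u\|^2=\sum_u(1-\lambda_u)^2+\sum_u\|v_u\|^2\le2m_\ell e^2/\gamma_\ell^2.$$
The left side equals $\|\Theta_\ell(A')-g_\ell\Theta_\ell(A)\|_2^2/(2s_\ell^2)$.

(ii) Take any sequence of split couplings with $e\to0$, and the elements $(g_\ell)_\ell\in K$ given by (i). Along a subsequence they converge to some $g\in K$. Each block of $\Theta(A')-g\Theta(A)$ then tends to zero in $L^2$. Its squared norm is at most $8m_\ell s_\ell^2$, which is summable, so $\|\Theta(A')-g\Theta(A)\|_2\to0$. Since $\Theta(A')$ always has the law of $\Theta(A)$, so does $g\Theta(A)$. Thus $g\in G$. Every sequence has such a subsequence, which proves the claim. ∎

## Appendix B. Proof of Theorem 2

### B.1. Point (ii)

Every $k$-array defines a code of length one. Let $J$ be uniform on $\{1,\dots,k\}$ and independent of the array, and set
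$$Q=\Gamma,\quad W=(\Gamma,J),\quad U=\xi,\quad V=\zeta,\quad A=(\xi^J,\zeta^J).$$
Given $W$, the pairs $(X,U)$ and $(Y,V)$ are independent, with $X\sim\alpha$ and $Y\sim\beta$. This is therefore the joint law of a code. Its excess is zero because $J$ is independent of $T$.

The posterior of $A$ given $T$ is $\hat P$. So the information rate is $H(A)-\mathbb EH(\hat P)$ and the least distortion is $\mathbb E\,b(\hat P)$. Hence $R\le R_k$.

Conversely, take a code as in the statement; $t\le1/2$ implies $\rho\le1/4$. Let $P$ be the posterior of $A_\iota$ given $(T,\iota)$, and $P_k$ the empirical law of $k$ posterior samples. Since $\mathbb E[P_k|P]=P$,
$$\mathbb EH(P)-\mathbb EH(P_k)=\mathbb E\,D(P_k\|P)\le\mathbb E\,\chi^2(P_k\|P)\le N/k.$$
As $b$ is concave, $\mathbb E\,b(P_k)\le\mathbb E\,b(P)\le\delta$.

Lemma 9 gives an array with $\mathbb E\|P_k-\hat P\|_{\rm TV}\le t$. The function $b$ is $1$-Lipschitz in total variation, so $\mathbb E\,b(\hat P)\le\delta+t$. By Fano's inequality, two laws at distance $u$ have entropies differing by at most $\varepsilon_N(u)$. This function is concave, and increasing on $[0,1/2]$, so $\mathbb EH(\hat P)\ge\mathbb EH(P_k)-\varepsilon_N(t)$. With (4), we get
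$$L\ge H(A)-\mathbb EH(P)\ge R_k(\delta+t)-N/k-\varepsilon_N(t).$$
Taking $n=1$ and $\rho=0$ gives $R\ge R_k-N/k$.

### B.2. Point (i)

Fix $\epsilon>0$. By uniform continuity of $d$, there are finite partitions and a $\mathcal Z$-valued function $\bar f$ of the cell such that
$$\mathbb E\sup_z|d(f(A),z)-d(\bar f(\bar A),z)|\le\epsilon.$$
Let $\bar R$ be the curve of the quantised problem. A code for $\bar A$ can be applied to $A$ with the same information rate and excess, so $R(u+\epsilon)\le\bar R(u)$ for all $u\ge0$.

Apply point (ii) to the quantised codes, first taking the limit along the sequence and then letting $k\to\infty$. This gives
$$\liminf L\ge\bar R(\delta+2\epsilon)\ge R(\delta+3\epsilon).$$

The curve $R$ is convex, by time-sharing through $Q$. It is finite on $(0,\infty)$, since $R(\epsilon)\le\bar R(0)\le H(\bar A)$. It is therefore continuous there, and letting $\epsilon\to0$ proves (i) for $\delta>0$. The case $\delta=0$ follows from Theorem 3, whose proof uses only Appendix A.

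### B.3. Point (iii)

For a non-expanding cipher, Fano's inequality gives $H(T|W)\ge I(A^n;T|W)\ge nH(A)-o(n)$, while $H(T)\le nH(A)+o(n)$. Thus $\rho\to0$, and point (i) gives the lower bound.

For achievability we use a soft-covering construction (see Cuff, 2013). Fix $\epsilon>0$. By point (ii), there is an array with distortion at most $\delta$ and information rate at most $R(\delta)+\epsilon$.

Draw independent copies $\Gamma_1,\dots,\Gamma_n$ of $\Gamma$. Given these, draw independently $M=\lceil e^{n(H(X)+\epsilon)}\rceil$ words $(\xi_i(u))_{i\le n}$ and $\lceil e^{n(H(Y)+\epsilon)}\rceil$ words $(\zeta_i(v))_{i\le n}$, with independent letters following the array's conditional laws. The key is $J^n$, uniform on $\{1,\dots,k\}^n$.

Consider first the *ideal* law in which $U,V,J^n$ are independent and uniform, and
$$X_i=\xi_i^{J_i}(U),\qquad Y_i=\zeta_i^{J_i}(V).\tag{9}$$
Given $(U,V)$, the letters are independent, and their laws are the empirical distributions of the arrays $(\xi_i(U),\zeta_i(V))$. For each fixed $(u,v)$, these $n$ arrays are independent copies of the original one. By the law of large numbers, $\frac1nH(A^n|U,V)$ and the least distortion converge, in $L^1$ over the codebook, to $\mathbb EH(\hat P)$ and $\mathbb E\,b(\hat P)$.

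For a fixed key, the $M$ words $X^n$ defined by (9) are independent with law $\alpha^{\otimes n}$. A typical set has probability $1-o(1)$ and at most $e^{n(H(X)+\epsilon/2)}$ elements. By Cauchy–Schwarz on this set, the empirical law of the words is within $e^{-n\epsilon/4}+o(1)$ of $\alpha^{\otimes n}$ in expected total variation. The same holds for $Y^n$.

The actual encoders choose $U$ and $V$ uniformly among the indices satisfying (9), and arbitrarily if there are none. The actual and ideal joint laws then differ by $o(1)$ in expected total variation. So (9) recovers the data with vanishing error, and the distortion changes by $o(1)$. Since the alphabets have exponential size, $H(A^n|U,V)$ changes by $o(n)$. Fixing a good codebook and letting $\epsilon\to0$ slowly gives the cipher. ∎

## Appendix C. Appendix for Sections 3.2 to 3.4

### C.1. Proof of Theorem 3

(ii) As the distortion vanishes, $f(B^j)-Z_\iota\to0$ in probability for $j=1,2$. By boundedness, $\|f(B^1)-f(B^2)\|_2\to0$.

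Apply Lemma 10 with $\epsilon\to0$ slowly along the sequence. The mean squared defect of the resulting mixture of split couplings tends to zero. By Lemma 11(ii), Markov's inequality and boundedness of $\Theta$, we get $\mathbb E\operatorname{dist}(\pi(\tilde B^1),\pi(\tilde B^2))^2\to0$. The triangle inequality then gives
$$\mathbb E\operatorname{dist}(\pi(B^1),\pi(B^2))^2\to0.$$

Now $\pi(B^2)$ is a randomised function of $(T,\iota)$, and fixing its randomness yields the estimators. Moreover, $(\pi(B^1),\pi(B^2))$ converges in law to $(\pi(A),\pi(A))$. By (4) and lower semicontinuity of mutual information,
$$\liminf L\ge I(\pi(A);\pi(A))=H(\pi(A)).$$

(i) The lower bound follows from (ii), applied to a constant sequence. For the upper bound, take $U=W\Phi(X)$ and $V=W\Psi(Y)$. By definition of $G$, the law of $T$ given $W$ does not depend on $W$, so $\rho=0$. The law of $T$ given $A$ depends only on $\pi(A)$, and $T$ determines $\pi(A)$. Hence $I(A;T)=H(\pi(A))$.

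The partial sums of (3) are $K$-invariant functions of $\Theta(A)$, and a subsequence converges almost surely. So $f(A)$ is almost surely a function of $T$, and the distortion is zero.

(iii) Each $(\sigma,\tau)\in G_f$ defines a split coupling with zero defect. By Lemma 11(ii), it preserves $\pi$.

Conversely, suppose that $\Theta(x',y')=g\Theta(x,y)$ with $g\in G$. As $\alpha$ is uniform, $g$ permutes the values of $\Phi$ and preserves their multiplicities. There is therefore a permutation $\sigma$ with $\Phi\circ\sigma=g\Phi$ and $\sigma x=x'$. Choose $\tau$ likewise. By (3), $(\sigma,\tau)\in G_f$. ∎

### C.2. Proof of Corollary 4

Put $f=p(y|x)$ and $\tilde p(x,y)=p(x)/|\mathcal Y|$. Then $\Lambda:=D(p\|\mathcal E_{\rm ce})=D(p\|\tilde p)$, and $p/\tilde p=|\mathcal Y|f$.

The constraint forces $D(\kappa\cdot p\|\kappa\cdot\tilde p)=\Lambda$. By the equality case of the log-sum inequality, $f(A)$ is then a function of $T$. Conversely, if $f(A)$ is a function of $T$, the variational formula for divergence gives, for all $r\in\mathcal E_{\rm ce}$,
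$$D(\kappa\cdot p\|\kappa\cdot r)\ge\mathbb E_p\log(|\mathcal Y|f)-\log\mathbb E_r(|\mathcal Y|f)=\Lambda.$$

The feasible channels are thus those of zero distortion, a property that is the same for all full-support input laws. By Theorem 3(ii) and (iii), $\pi_{\rm ce}(A)$ is a function of $T$ for each of them. Under $p$ we therefore have
$$I(A;T)=H(\pi_{\rm ce}(A))+I(A;T|\pi_{\rm ce}(A)).$$
The last term vanishes exactly when $\kappa=\gamma\circ\pi_{\rm ce}$, and $\gamma$ is then congruent. Every member of $C_{\rm loc}$ of this form is feasible, and the twirl is one. ∎

### C.3. Proof of Corollary 5

Take a sequence of codes with vanishing distortion. Round $Z_i$ to the nearest value of $f$, and let $\epsilon_i$ be the resulting error probability. The average of the $\epsilon_i$ tends to zero.

Draw $X_i'$ afresh from the law of $X_i$ given $(U,W)$. Given $W$, the triple $(X_i,X_i',U)$ is independent of $(Y_i,V)$. So $(X_i',Y_i,T)$ has the law of $(X_i,Y_i,T)$, and
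$$\mathbb P\big(f(X_i,Y_i)\ne f(X_i',Y_i)\big)\le2\epsilon_i.$$
Since $Y_i$ is uniform and independent of $(X_i,X_i')$, and the rows are distinct, $\mathbb P(X_i\ne X_i')\le2|\mathcal Y|\epsilon_i$. Fano's inequality gives $H(X^n|U,W)=o(n)$, and likewise $H(Y^n|V,W)=o(n)$.

Thus $H(U,V|W)\ge n\log N-o(n)$, and a shortest sequence has $\rho\to0$. Theorem 3 and the twirl prove (i).

The privacy condition in (ii) gives $L\le H(f(A))+o(1)$, hence $H(\pi(A))\le H(f(A))$. As $f$ is a function of $\pi$, the two partitions coincide. Conversely, if they coincide, the twirl reveals only $f(A)$. ∎

### C.4. Proof of Theorem 6

Twirling over the stated subgroup gives $T\sim p$ and attains the bound. For the converse, note that $H(U,V|W)\ge nH(A)$, so $\rho\to0$.

**Step 1: a second key.** Draw $W'$ afresh from the law of $W$ given $T$, and put $\Omega=(W,W')$. Decode $U$ and $V$ with $W'$ to obtain $X'^n$ and $Y'^n$; the decoders are extended arbitrarily to all arguments. Then $A_\iota$ and $A'_\iota$ are posterior samples. Write $\mathbf x_i=(X_i,X_i')$ and $\mathbf y_i=(Y_i,Y_i')$.

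Let $P$ be the true joint law. Let $P^*$ be the law in which $W'$ is instead drawn from $P_{W'|W}$, independently of $(A^n,T)$ given $W$. Then
$$D(P\|P^*)=I(W';T|W)\le I(W';T|Q)=n\rho.$$

**Step 2: breaking the correlation.** We use the dependency-breaking variables of Raz (1998) and Holenstein (2009). For each $i$, toss an independent fair coin. Let $\omega_i$ consist of the coin together with $X_i$ or $Y_i$, according to its outcome.

Under $P^*$, given $(\Omega,\omega^n)$, the letters $A_i$ are independent with laws $p(\cdot|\omega_i)$. One coordinate of each letter is fixed, so $X^n$ and $Y^n$ are independent, and hence so are $\mathbf x$ and $\mathbf y$. The chain rule for divergence gives, under $P$,
$$I(\mathbf x;\mathbf y|\Omega,\omega^n)\le n\rho,\qquad\mathbb E\,D\Big(P_{A^n|\Omega,\omega^n}\Big\|\bigotimes_ip(\cdot|\omega_i)\Big)\le n\rho.$$

Choose $S$ and $\iota$ as in Lemma 9, and put $\Gamma=(\Omega,S,\iota,\mathbf x_S,\mathbf y_S,(\omega_i)_{i\ne\iota})$. The argument for (7) gives
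$$I(\mathbf x_\iota;\mathbf y_\iota|\Gamma,\omega_\iota)\le\sqrt\rho.$$
Conditioning on $(\mathbf x_S,\mathbf y_S)$ increases the expected divergence of the remaining letters by at most $2|S|\log N$. Divergence from a product law is superadditive, so
$$\mathbb E\,D\big(P_{A_\iota|\Gamma,\omega_\iota}\|p(\cdot|\omega_\iota)\big)\le2\rho+4\sqrt\rho\log N.$$

**Step 3: identifying the limit.** Let $\Pi$ be the conditional law of $(A_\iota,A'_\iota)$ given $\Gamma$. Define
$$\begin{aligned}\Delta(\Pi):={}&I_\Pi(X';Y,Y'|X)+I_\Pi(Y';X,X'|Y)+\Pi\big(f(A)\ne f(A')\big)\\&+D(\Pi_{Y|X}\|p_{Y|X}\,|\,\Pi_X)+D(\Pi_{X|Y}\|p_{X|Y}\,|\,\Pi_Y).\end{aligned}$$
The coin at $\iota$ is independent of $(\Gamma,A_\iota,A'_\iota)$. So Step 2 and the vanishing distortion give $\mathbb E\Delta(\Pi)\to0$. As $p$ has full support, $\Delta$ is continuous on the simplex. Every subsequential limit in law of $\Pi$ therefore satisfies $\Delta=0$ almost surely.

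Suppose $\Delta(\Pi)=0$. Then $\Pi(x)p(y|x)=\Pi(y)p(x|y)$ for all $x,y$, which forces $\Pi_A=p$. The two information terms give
$$\Pi(x,y,x',y')=p(x,y)\,\mu(x'|x)\,\eta(y'|y)$$
for some channels $\mu,\eta$. Any maps $\sigma,\tau$ with $\mu(\sigma x|x)>0$ and $\eta(\tau y|y)>0$ for all $x,y$ satisfy $f(\sigma x,\tau y)=f(x,y)$. They are injective because rows and columns are distinct, hence bijective. For a fixed $\tau$, this identity determines $\sigma$, and conversely. So $\mu\otimes\eta$ is a single element $g\in G_f$.

In the limit, $g$ is random and $\mathbb E[g\cdot p]=p$, because $A'_\iota\sim p$. Each $g\cdot p$ has entropy $H(p)$, so strict concavity gives $g\cdot p=p$ almost surely. It follows that $\mathbb P(\pi_p(A_\iota)\ne\pi_p(A'_\iota))\to0$. Inequality (4) uses only independence across letters, so it and Fano's inequality give $\liminf L\ge H(\pi_p(A))$. ∎

## Appendix D. Appendix for Section 4

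### D.1. Proof of Theorem 7

Put $r_-=\sqrt{\delta/N^3}$ and $r_+=\sqrt{2\delta/\theta}$. No $r_j$ lies in $[r_-,r_+]$, so $\pi_{r_-}=\pi_r=\pi_{r_+}$.

The generating set $\{g:e(g)\le r_-\}$ is closed under inverses. Two points in the same orbit are joined by fewer than $N$ generators, each of which changes $f$ by at most $\sqrt N\,r_-$. Twirling over the generated group and estimating $f(A)$ by $f(T)$ therefore has distortion at most $N^3r_-^2=\delta$. This proves the upper bound.

Now take any code admissible in (1). Two posterior samples satisfy
$$\mathbb E\big(f(B^1)-f(B^2)\big)^2=2\,\mathbb E\operatorname{Var}(f(A)|T)\le2\delta.\tag{10}$$
By Lemma 9 with $\rho=0$, they form a $2$-array. Given $\Gamma$, its two transition matrices are doubly stochastic, hence mixtures of permutations by Birkhoff's theorem. So $(B^1,B^2)$ has the law of $(A,gA)$, for a random pair of permutations $g$ independent of $A$.

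By (10) and Markov's inequality, $\mathbb P(e(g)>r_+)\le\theta$. Fano's inequality gives
$$H(\pi_r(A)|T)\le H(\pi_r(B^1)|B^2)\le\varepsilon_N(\theta).$$
The remaining claims follow from the identity
$$I(A;T)=H(\pi_r(A))-H(\pi_r(A)|T)+I(A;T|\pi_r(A)).\qquad∎$$

### D.2. Proof of Theorem 8

**Step 1: the group.** Almost every row lies in the closed span of the right singular functions, and by continuity every row does. So $\Phi$ is a smooth injective immersion, and likewise $\Psi$ and $\Theta$.

The unit secants of $\Theta$ form a relatively compact set, since their limits along the diagonal are unit tangent vectors. The projections on the first $\ell$ blocks converge to the identity uniformly on compact sets. For large $\ell$, the truncation $\Theta_{\le\ell}$ is therefore a smooth embedding, with
$$\|\Theta(a)-\Theta(a')\|\le2\|\Theta_{\le\ell}(a)-\Theta_{\le\ell}(a')\|.\tag{11}$$

Let $G_\ell$ be the stabiliser of the law of $\Theta_{\le\ell}(A)$ in $K_\ell:=\prod_{j\le\ell}O(m_j)$. It preserves the supports $\Phi_{\le\ell}(\mathcal X)$ and $\Psi_{\le\ell}(\mathcal Y)$, each of which spans its ambient space. So it acts faithfully and smoothly on $\mathcal A$, and restriction embeds $G_{\ell+1}$ in $G_\ell$.

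A decreasing chain of compact Lie groups stabilises, so $G\cong G_\ell$ for some large $\ell$, which we now fix. Its elements are pairs of measure-preserving diffeomorphisms, and they preserve $f$ by (3) and continuity. Conversely, any such pair is a split coupling with zero defect, and comes from $G$ by Lemma 11(ii). This proves (i).

**Step 2: linear stability.** A compactly supported law is determined by its moments. By the same chain condition, $G_\ell$ is the stabiliser in $K_\ell$ of a finite list $v$ of moment tensors of $\Theta_{\le\ell}(A)$. The orbit map embeds the compact manifold $K_\ell/G_\ell$, so
$$\operatorname{dist}(g,G_\ell)\le C\|gv-v\|\qquad(g\in K_\ell).$$

For a split coupling with defect $e$, take $g$ from Lemma 11(i). Polynomials are Lipschitz on bounded sets, so
$$\|gv-v\|\le C\|\Theta_{\le\ell}(A')-g\Theta_{\le\ell}(A)\|_2\le C'e.$$
Replacing $g$ by a nearest element of $G_\ell$ and using (11), we get $\mathbb E\operatorname{dist}(\pi(A),\pi(A'))^2\le C''e^2$.

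For a code admissible in (1), Lemma 10 applies with every $\epsilon>0$. Together with (10), this gives a constant $C_0$ such that
$$\mathbb E\operatorname{dist}(\pi(B^1),\pi(B^2))^2\le C_0\delta.\tag{12}$$

**Step 3: the orbit space.** We use the principal orbit theorem (Bredon, 1972, Chapter IV). For a smooth action of a compact Lie group on a compact connected manifold, the principal orbits have maximal dimension and form an open set of full measure. On this set the quotient map is a submersion onto a manifold, here of dimension $c$.

Fix $\epsilon\in(0,1/2)$, and a compact invariant subset $\mathcal A_\epsilon$ of this open set with probability at least $1-\epsilon$. The distance $\|\Theta(a)-\Theta(a')\|$ is bi-Lipschitz equivalent to an invariant Riemannian distance. By compactness, for $0<t\le1$:

- $\pi(\mathcal A_\epsilon)$ has a $t$-net of size at most $C_\epsilon t^{-c}$;
- for every orbit $z$, we have $\mathbb P(A\in\mathcal A_\epsilon,\ \operatorname{dist}(\pi(A),z)\le t)\le C_\epsilon t^c$.

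The rest is a rate-distortion dimension argument (see Kawabata and Dembo, 1994).

**Step 4: lower bound.** Consider the event that $B^1\in\mathcal A_\epsilon$ and $\operatorname{dist}(\pi(B^1),\pi(B^2))^2\le C_0\delta/\epsilon$. By (12), it has probability at least $1-2\epsilon$. Under the product of the marginals it has probability $O_\epsilon(\delta^{c/2})$. Data processing and (4) give
$$R(\delta)\ge(1-2\epsilon)\frac c2\log\frac1\delta-O_\epsilon(1).$$

**Step 5: upper bound.** Let $W$ be Haar distributed on $G$, and let $T$ be $W\Theta_{\le\ell}(A)$ plus independent Gaussian noise of variance $t^2$ in each coordinate. This is a code with zero excess. The decoder projects $T$ to a nearest point of $\Theta_{\le\ell}(\mathcal A)$ and evaluates $f$ there. As $f$ is invariant and Lipschitz, the distortion is $O(t^2)$.

Assign to $A$ a net point $\nu$ whose orbit is within $t$ of $\pi(A)$. Use the net above on $\mathcal A_\epsilon$, and a net of size $O(t^{-\dim\mathcal A})$ elsewhere. Then
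$$H(\nu)\le(c+\epsilon\dim\mathcal A)\log(1/t)+O_\epsilon(1).$$

The output laws for the inputs $A$ and $\nu$ are Haar mixtures of Gaussians whose centres can be matched within distance $t$. By convexity their divergence is at most $1/2$, so $I(A;T|\nu)\le1/2$ and $I(A;T)\le H(\nu)+1/2$. Take $t$ to be a small constant multiple of $\sqrt\delta$. Letting $\delta\to0$ and then $\epsilon\to0$ in both bounds proves (ii). ∎
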